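# False Alarms and the Gap from Capacity in Adaptive Successive Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse superposition codes with Gaussian dictionaries are considered, with $L$ sections of size $B$ and power $O(1/L)$ per term. The decoder may take $O(L)$ passes of inner products and may use a column only after selecting it. As $L$ and then $B$ grow, the best rate at which the first selection is correct in all but a fraction $B^{-\alpha}$ of the sections is determined exactly. When at least half are correct, the best rate carried by correct first selections is $\mathcal C\,[1-(\log\log B+O(1))/\log B]$, where $\mathcal C$ is the capacity. So such decoders cannot remove the loglog factor from the gap unless they withdraw decisions.

## I. Introduction

Adaptive successive decoding, introduced by Barron and Joseph [1], now and then selects a term that was not sent. It is determined here how often any decoder of this kind must do so, and what it costs in rate to make these false alarms rare.

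The dictionary $X$ has $n$ rows and independent standard normal entries. Its columns, or terms, form $L$ sections of size $B$. A uniform message, independent of $X$, picks a term $j_\ell$ from each section, so the rate is $R=(L\log B)/n$ nats. The rows are split into $D$ blocks of sizes $n_d$, and block $d$ of the received vector is
$$Y_d=\sum_\ell \sqrt{P_{d\ell}}\,X_{d,j_\ell}+\epsilon_d=X_d\beta_d+\epsilon_d,\qquad \sum_\ell P_{d\ell}\le P,$$
with independent $N(0,\sigma^2)$ noise. The case $D=1$ is power allocation as in [1]. Larger $D$ permits spatial coupling [5], [6]. Write $snr=P/\sigma^2$ and $\mathcal C=\frac12\log(1+snr)$.

A *selection decoder* knows $Y$ and the powers, and may randomize and compute without limit. It reaches the dictionary in two ways. In a *pass* it chooses a block $d$ and a vector $v$ and obtains $X_d^Tv$. In a *selection* it names a term and obtains that column. Examples are the decoder of [1], orthogonal matching pursuit, and iterative hard thresholding.

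A section is *open* until its first selection. Let $p$ and $f$ be the expected fractions of sections whose first selection is right and wrong, respectively. If selections are never withdrawn, the expected fraction of sections ending with just the term sent is at most $p$.

Fix $\gamma>0$. A sequence of codes and selection decoders is *regular* if $L\to\infty$, the numbers $LP_{d\ell}$ stay bounded, and there are at most $\gamma L$ passes. For fixed $B$, let $R^*(B,\delta)$ be the supremum of limiting rates of regular sequences with $\liminf p\ge1-\delta$.

There are three findings. The first concerns the gap from capacity:
$$\sup_{\delta\le1/2}\,(1-\delta)R^*(B,\delta)=\mathcal C\Big(1-\frac{\log\log B+O(1)}{\log B}\Big).$$
The same holds with the Reed–Solomon factor $1-2\delta$ of [1] in place of $1-\delta$. Thus the loglog factor in [1], [2] is necessary. The threshold used there contributes it with coefficient $3/2$, and the best coefficient is $1$. We attain $1$ with spatial coupling, letting $L\to\infty$ first. The best coefficient for $D=1$ is not determined.

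The second finding is the full trade-off between rate and mistakes. For $\alpha>0$ put
$$\phi_\alpha=\tfrac14\big(1+\sqrt{1+2\alpha}\big)^2,\qquad \psi_\alpha=\begin{cases}(1+\sqrt\alpha)^2,&\alpha\le1,\\ 2+2\alpha,&\alpha\ge1.\end{cases}$$
As $B\to\infty$, the rate $R^*(B,B^{-\alpha})$ tends to
$$R_\alpha=\min\{\mathcal C/\phi_\alpha,\ snr/(2\psi_\alpha)\}.$$
Since $\psi_\alpha\le4\phi_\alpha$, the first entry is the minimum when $snr\ge10$. The best exponent at rate $R$ is then $2(\mathcal C/R-\sqrt{\mathcal C/R})$. The limit is also found for $D=1$. There it is approached by powers that decay exponentially and then level off, the shape proposed in [1].

The third finding concerns decoding with no false alarm at all, so that no outer code is needed. For regular sequences with $B=L$ and $snr\ge10$, the supremum of rates is $(4-2\sqrt3)\,\mathcal C$, about $0.536\,\mathcal C$.

One mechanism accounts for all three. While a section is open, the decoder is in effect running a sequential test among $B$ orthogonal signals. Whatever the order of decoding, the expected durations of these tests sum to at most about $n\mathcal C$. Reaching posterior odds $\lambda$ takes time near $\log B+\log\lambda$ for moderate $\lambda$, and it leaves a fraction near $1/\lambda$ of mistakes. The best compromise is $\lambda$ near $\log B$.

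The exponent $2(\mathcal C/R-\sqrt{\mathcal C/R})$ is known for orthogonal signals with decision feedback, from Viterbi [8] and Forney [9]. Converses based on the drift of the log odds go back to Burnashev; see [10]. Here there is no feedback, and cancellation of decoded terms takes its place.

The orthogonalized statistics below come from [1], and the description of their law follows Barron and Cho [3]. The summation in Lemma 3 is a form of the threshold saturation argument [14]. Brownian structure in the residuals of matching pursuit was used by Fletcher and Rangan [12].

Early false discoveries have been established for particular procedures such as the lasso [13]. Lower bounds for all first order methods are in [11], but these concern the final error after a fixed number of iterations. We know of no earlier bound on false alarms for all selection rules.

Soft decision decoders [3]–[7] use every column at once. Our bounds do not restrict their final estimates, nor those of decoders that revise their selections.

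## II. The Decoder

The decoder that attains the bounds has two parameters, an odds threshold $\lambda\ge2$ and a deadline $T$. Each step takes at most one pass in each block. One term is selected per section, and none is withdrawn.

**First Step:** Put $G_{d,1}=Y_d$ and compute $\mathcal Z_{d,1}=X_d^TG_{d,1}/\|G_{d,1}\|$.

**Later Steps:** Let $\hat\beta_{d,k-1}$ have entries $\sqrt{P_{d\ell}}$ at the terms selected on step $k-1$, and zeros elsewhere. Let $G_{d,k}$ be the component of $X_d\hat\beta_{d,k-1}$ orthogonal to the earlier $G_{d,k'}$, and compute $\mathcal Z_{d,k}=X_d^TG_{d,k}/\|G_{d,k}\|$. If $\hat\beta_{d,k-1}=0$, use fresh standard normal variables for $\mathcal Z_{d,k}$.

**Selection:** On step $k$, for $j$ in an open section $\ell$, form the score and the clock
$$S_{k,j}=\sum_{k'\le k}\sum_d\sqrt{n_dP_{d\ell}}\;a_{d,k'}\mathcal Z_{d,k',j},\qquad t_{k,\ell}=\sum_d\frac{n_dP_{d\ell}}{2\Delta_{d,k}}.$$
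If $t_{k,\ell}\ge T$, select the term with the largest score. Otherwise select $j$ if $e^{S_{k,j}}$ is at least $\lambda$ times the sum of $e^{S_{k,j'}}$ over the rest of the section.

**Weights:** The numbers $a_{d,k}$ and $\Delta_{d,k}$ are fixed in advance from an *ideal run*. In that run $\mathcal Z_{d,k}$ is replaced by $g_{d,k}+\sqrt{n_d}\,a_{d,k}\beta_d$, with independent standard normal vectors $g_{d,k}$. Let $r_{d,k}$ be the expected power in block $d$ that it selects on step $k$, and let $q_{d,k}$ be the expected power that it selects correctly. Start from $\Delta_{d,1}=\sigma^2+\sum_\ell P_{d\ell}$ and $a_{d,1}=\Delta_{d,1}^{-1/2}$. With $0/0=0$, continue by
$$\Delta_{d,k+1}=\Delta_{d,k}-\frac{q_{d,k}^2}{r_{d,k}},\qquad a_{d,k+1}=-\Big(\frac1{\Delta_{d,k+1}}-\frac1{\Delta_{d,k}}\Big)^{1/2}.\tag{1}$$

## III. Reliability

Assume $B\ge64$ and write $b=\log(B-1)$. In this section and the next, $c$ denotes an absolute constant which may change from line to line.

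The reference experiment for one section has a uniform label $J\in\{1,\dots,B\}$, independent Brownian motions $W_j$, and observations
$$S_j(t)=\sqrt2\,W_j(t)+2t\,1_{\{j=J\}}.$$
The likelihood ratios against zero drift are $\Lambda_j(t)=e^{S_j(t)-t}$, and the posterior $\pi_j$ is proportional to $\Lambda_j$. The posterior odds of the true label are
$$O(t)=e^{-b}\Lambda_J(t)/Z(t),\qquad\text{where}\quad Z(t)=e^{-b}\sum_{j\ne J}\Lambda_j(t).$$
In the ideal run the sections are independent, and the scores of section $\ell$ have the law of $S(t)$ sampled at the times $t_{k,\ell}$.

Let $\mathrm{err}(t)$ be the least error probability at the fixed time $t$. The classical result for orthogonal signals [15, Sec. 8.2] states that for each $\alpha>0$, as $B\to\infty$,
$$\mathrm{err}(\psi_\alpha\log B)=B^{-\alpha+o(1)}.\tag{2}$$
Call $u\ge b$ and $\lambda$ *matched* if $\log\lambda=2u-2\sqrt{ub}$. Then $u\le b+\log\lambda$. In particular $u=\phi_\alpha b$ is matched to $\lambda=e^{\alpha b}$.

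**Lemma 1:** Let $L\to\infty$ with $\log B=L^{o(1)}$. Suppose that $D$, $R$, $LP_{d\ell}$ and the number of steps are bounded, and that $R$, $n_d/n$ and $t_{1,\ell}$ are bounded away from zero. The actual and ideal runs can be coupled so that, with probability tending to one:

(i) they make the same selections in all but $o(L)$ sections;

(ii) in every open section the actual scores equal the ideal scores, except at the term sent, where they differ by at most $1$.

*Proof:* Fix the message and a block, and drop the index $d$. Append the column $\epsilon/\sigma$ to $X$, the entry $\sigma$ to $\beta$, and a zero to each $\hat\beta_k$, so that $Y=X\beta$. Let $e_1,e_2,\dots$ result from Gram–Schmidt applied to $\beta,\hat\beta_1,\hat\beta_2,\dots$. A step with $\hat\beta_{k-1}=0$ is given $e_k=0$ and satisfies (3) below trivially.

Given the first $k-1$ steps, $X$ maps the span of $e_1,\dots,e_{k-1}$ into that of $G_1,\dots,G_{k-1}$. Its restriction to the two orthogonal complements is a standard normal matrix. The vector $G_k$ is a positive multiple of the image of $e_k$ under this restriction. Conditioning on that image, and then on $X^TG_k$, continues the induction and gives
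$$X^TG_k/\|G_k\|=\chi_ke_k+g_k-\sum_{i\le k}(e_i^Tg_k)\,e_i .$$
Here $\chi_k=\sqrt{n_d}+O_P(1)$, and $g_k$ is standard normal and independent of the past. Use these $g_k$ in the ideal run.

On the open sections and the appended coordinate, $e_k$ equals $\hat a_k\beta$ for a scalar $\hat a_k$. Let $\hat\Delta_k\ge\sigma^2$ be the squared distance from $\beta$ to the span of $\hat\beta_1,\dots,\hat\beta_{k-1}$. Projecting the appended coordinate vector onto $e_1,\dots,e_k$ gives $\sum_{i\le k}\hat a_i^2=1/\hat\Delta_k$. The $\hat\beta_i$ have disjoint supports and $\beta^T\hat\beta_i\ge0$. Hence $\hat\Delta_k$ and $\hat a_k$ obey (1), including its sign, with $\hat q_k=\beta^T\hat\beta_k$ and $\hat r_k=\|\hat\beta_k\|^2$. On the open sections, therefore,
$$\mathcal Z_k=g_k+\sqrt{n_d}\,\big(\hat a_k+O_P(n^{-1/2})\big)\beta.\tag{3}$$

We show by induction that $\hat a_k-a_k=O_P(L^{-s})$ for some $s>0$ depending on $k$. It is zero for $k=1$. Suppose the claim holds through step $k$ in all blocks. As $n_dP_{d\ell}=O(\log B)$, with probability tending to one the scores of the terms sent are shifted by at most $\zeta=L^{-s/2}$. The other scores are not shifted.

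With the other scores fixed, the decision on a step changes at no more than two values of the score of the term sent. In the ideal run that score is independent of the others and has bounded density. So an expected fraction $O(\zeta)$ of the sections can be affected by the shift. The powers selected in the ideal run are within $O_P(L^{-1/2})$ of their means. Finally, $q^2/r$ is Lipschitz on $0\le q\le r$, so (1) is Hölder continuous with exponent $1/2$. This gives the claim for $k+1$, and with it (i) and (ii). ∎

**Lemma 2:** Let $u$ be matched to $\lambda$ and put $\delta=1/\lambda+\mathrm{err}(T)$. In the ideal run a section makes a wrong selection with probability at most $\delta$. There is a random variable $\Theta$ with
$$E\Theta\le u+1+\sqrt{u/b},\qquad \mathrm{Var}\,\Theta\le cu,$$
such that, with $H(t)=\Pr(\Theta\wedge T\ge t)$, the probability $x_{k,\ell}$ that section $\ell$ is open after step $k$ satisfies
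$$x_{k,\ell}\le H(t_{k,\ell}),\qquad \Delta_{d,k+1}\le\sigma^2+\sum_\ell P_{d\ell}\,(x_{k,\ell}+2\delta).\tag{4}$$

*Proof:* A selection made at odds at least $\lambda$ has posterior error at most $1/\lambda$. The deadline contributes at most $\mathrm{err}(T)$. The second inequality of (4) then follows from $q^2/r\ge r-2(r-q)$.

Put $\rho=\sqrt{b/u}\le1$. Subadditivity gives
$$E\Big(\sum_{j\ne J}\Lambda_j(t)\Big)^\rho\le e^{b-\rho(1-\rho)t}.$$
By Markov's inequality, $\log O(t)$ is stochastically at least $(2-\rho)t+\sqrt{2t}\,g-(b+\xi)/\rho$, where $g$ is standard normal and $\xi$ is an independent standard exponential. Matching says that $\log\lambda+b/\rho=(2-\rho)u$. Set
$$U=u+\frac{\xi}{\rho(2-\rho)},\qquad V=\frac{g}{\sqrt2\,(2-\rho)},\qquad \Theta=\big(\sqrt{U+V^2}-V\big)^2 .$$
Then $\Pr(O(t)<\lambda)\le\Pr(t+2V\sqrt t<U)=\Pr(\Theta>t)$. A section stays open only if $t<T$ and $O(t)<\lambda$, which gives the first inequality of (4). The moment bounds follow from $\Theta=U+2V^2-2V\sqrt{U+V^2}$, whose last term has mean zero. ∎

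The *coupled design* has $I$ positions of $L/I$ sections each, and $D=I+w-1$ equal blocks. A section at position $i$ has power $PI/(wL)$ in blocks $i,\dots,i+w-1$ and none elsewhere. Rounding $n$ up to a multiple of $D$ preserves the lower bounds on the clocks used below. Put
$$T_0=\frac ID\cdot\frac{snr\,\log B}{2R},\qquad h(y)=\frac{T_0}{1+snr\,(y+2\delta)}.$$
If the open probabilities at the positions are at most $x_i$, then by (4) the next clock at position $i$ is at least
$$t_i=\frac1w\sum_{d=i}^{i+w-1}h(y_d),\qquad y_d=\frac1w\sum_{i'=d-w+1}^{d}x_{i'},\tag{5}$$
where $x_i=0$ for $i\le0$. The next condition takes the role of the accumulation condition of [1].

**Lemma 3:** Suppose that for all $0<x\le1$,
$$\frac1x\int_0^xh(y)\,dy>\frac{T_0}w+\min\Big\{T,\ E\Theta+\sqrt{\mathrm{Var}\,\Theta\cdot(1-x)/x}\Big\}.\tag{6}$$
Then every clock reaches $T$ within a number of steps not depending on $L$.

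*Proof:* Start from $x_i=1$ for all $i\ge1$ and iterate $x_i\leftarrow H(t_i)$, using (5). The map is monotone, so its iterates bound the open probabilities. They are nondecreasing in $i$ and nonincreasing from step to step. As $H$ is left continuous, their limit is a fixed point.

At this fixed point let $x=\lim_ix_i$, and suppose $x>0$. Exchanging sums, and using that $h$ decreases,
$$\sum_{i\ge0}(x_{i+1}-x_i)\,t_i=\sum_d(y_{d+1}-y_d)\,h(y_d)\ge\int_0^xh(y)\,dy.$$
Put $A_0=\emptyset$ and $A_i=\{\Theta\wedge T\ge t_i\}$ for $i\ge1$. These events have probabilities $x_i$ and increase to an event $A$ of probability $x$. Since $0\le t_i-t_{i+1}\le T_0/w$, on $A_{i+1}\setminus A_i$ we have $t_i\le(\Theta\wedge T)+T_0/w$. So the left side is at most $E[(\Theta\wedge T)1_A]+xT_0/w$. Bounding this expectation by $xT$, or by Cauchy–Schwarz applied to $\mathrm{Cov}(\Theta,1_A)$, contradicts (6).

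Thus $x=0$, and the iterated $t_i$ tend to $h(0)$. Letting $x\to0$ in (6) shows $h(0)>T$. ∎

## IV. Limits on Reliability

A test can reach large odds early only if the combined likelihood $Z$ of the wrong labels is small. The first lemma bounds this effect.

**Lemma 4:** With $y=(\sqrt t-\sqrt b)_+$, we have $E\log(1/Z(t))\le y^2+c(1+y)$.

*Proof:* First take $t=b$. Let $\Lambda$ be the likelihood ratio of one wrong label. Under the law tilted by $\Lambda$, its logarithm is $N(b,2b)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, for $1\le s\le s_0=e^{\sqrt{2b}}$,
$$-\log Ee^{-sZ}\ge\frac s2\,E[\Lambda;\ \Lambda\le e^b/s]=\frac s2\,\Phi\Big(-\frac{\log s}{\sqrt{2b}}\Big)\ge\frac s{13},$$
where $\Phi$ is the normal distribution function. Hence $\Pr(Z\le1/s)\le e^{1-s/13}$ in this range. Also $\log(1/Z)\le b-\log\Lambda$, which has $L^2$ norm at most $4b$. Integrating the tail up to $s_0$, and using Cauchy–Schwarz beyond it,
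$$E\log(1/Z(b))\le\int_1^\infty e^{1-s/13}\,\frac{ds}s+4b\,e^{(1-s_0/13)/2}\le c_0,$$
with $c_0$ absolute. The same bound holds for $t<b$, since $Z$ is a martingale.

For $t>b$, let $F(x)=E\log\sum_{j=1}^{B-1}e^{\sqrt2\,xg_j}$ with independent standard normal $g_j$. The quantity to be bounded is $b+t-F(\sqrt t)$. The function $F$ is convex and $F(x)\le b+x^2$. Therefore
$$F(\sqrt b+y)\ge F(\sqrt b)+y\,[F(\sqrt b)-F(\sqrt b-1)]\ge 2b-c_0+y\,(2\sqrt b-1-c_0),$$
which gives the claim. ∎

A *test* in the reference experiment consists of a finite, possibly randomized, stopping time $\theta$, followed by a guess or an abstention.

**Lemma 5:** Suppose a test guesses rightly with probability $p$ and wrongly with probability $f$.

(a) With $u=b+\log(b/4)$, we have $E[\theta\wedge2u]\ge pu-c$.

(b) With $u$ and $\lambda$ matched, we have $E[\theta\wedge u]\ge pu-\lambda f-c\sqrt u$.

*Proof:* In (a) take $\lambda=b/4$ and $t_0=b/2$. In (b) take $t_0=0$. Put $\kappa=b+\log\lambda-u$, which is $0$ in (a) and $(\sqrt u-\sqrt b)^2$ in (b). Let $A$ and $A'$ be the events of a right and a wrong guess with $\theta\ge t_0$. Conditioning on the observations gives
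$$E[1_A/O(\theta)]=\Pr(A').$$

The process $\log\Lambda_J(t)=t+\sqrt2\,W_J(t)$ first reaches $u$ at a time $\theta^*$ with mean $u$ and variance $2u$, independent of $Z$. Its infimum over all $t$ is minus a standard exponential variable. Put $\theta'=\theta\wedge\theta^*$. Wald's identity gives $E\theta'=E\log\Lambda_J(\theta')$.

Now $\log\Lambda_J=\log O+b+\log Z$ and $\log O\ge\log\lambda-\lambda/O$. So, whichever of $\theta$ and $\theta^*$ comes first,
$$\log\Lambda_J(\theta')\ge u-\big(\log(1/Z(\theta'))-\kappa\big)_+-\lambda/O(\theta).$$
Given $J$ and the whole path of $W_J$, the process $(\log(1/Z)-\kappa)_+$ is a submartingale. Its mean at $\theta'$ is therefore at most $\Gamma=E(\log(1/Z(\theta^*))-\kappa)_+$. Using the last display on $A$,
$$E\theta'\ge u\Pr(A)-\lambda\Pr(A')-\Gamma+E[1_{A^c}\log\Lambda_J(\theta')].\tag{7}$$

For (b), the last term of (7) is at least $-1$. The Gaussian Poincaré inequality gives $\mathrm{Var}\log Z(t)\le2t$. The function $(\sqrt t-\sqrt b)_+^2$ is $1$-Lipschitz in $t$ and equals $\kappa$ at $u$. By Lemma 4,
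$$\Gamma\le E|\theta^*-u|+c\,E(1+\sqrt{\theta^*})\le c\sqrt u.$$
Since $E[\theta\wedge u]\ge E\theta'-\sqrt{2u}$, part (b) follows.

For (a), use Lemma 4 and $E(\log Z)_+\le1$ to get $\Gamma\le c(1+E(\theta^*-b)^2/b)\le c$. Let $M=\inf_{t\ge b/2}\log\Lambda_J(t)$, which is an $N(b/2,b)$ variable minus a standard exponential. On $A'$,
$$\log\Lambda_J(\theta')\ge b/4-(b/4-M)_+ .$$
The inequality $(x-a)_+\le x^2/(4a)$ gives $E(b/4-M)_+\le2$. So the last term of (7) is at least $\lambda\Pr(A')-3$, and $E\theta'\ge u\Pr(A)-c$.

It remains to bound the probability of a right guess before time $b/2$. The chance that $\log\Lambda_J$ exceeds $3b/4$ by then is at most $e^{-b/32}$. On the complement, a change of measure to zero drift bounds the probability by $e^{3b/4}/B$. Thus $u\Pr(A)\ge pu-c$. Finally $E(\theta^*-2u)_+\le1/2$, which gives (a). ∎

Now take any selection decoder with at most $m$ passes. We may even tell it the label and column sent in each section once that section is no longer open. By Gram–Schmidt, assume that the vectors $v_k$ it uses within each block are orthonormal. For a pass $k$ in block $d$, define
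$$U_{d\ell}=\sqrt{P_{d\ell}}\,X_{d,j_\ell}+\epsilon_d,\qquad \mu_{k\ell}=\frac{\sqrt{P_{d\ell}}\;v_k^TU_{d\ell}}{\sigma^2+P_{d\ell}}.$$
Let $\theta_\ell=\frac12\sum_k\mu_{k\ell}^2$, summed over the passes made while $\ell$ is open. Put
$$\eta=\frac{\sqrt m}{2\sigma^2}\max_{d,\ell}P_{d\ell},\qquad N=\frac{m\,snr}{2L},\qquad \bar T_\ell=\sum_d\frac{n_dP_{d\ell}}{2\sigma^2}.$$

**Lemma 6:** For each $\ell$, consider the joint law of $j_\ell$, $\theta_\ell$ and the first selection in section $\ell$, if any. It is within Hellinger distance $\eta$ of the law of the label, stopping time and guess of a test. This distance is the $L^2$ distance between root densities. The test stops by a time $T_\ell$ which is independent of $J$ and $W$ and has mean at most $\bar T_\ell$.

*Proof:* Condition on the vectors $U_{d\ell}$, the columns and labels of the other sections, and the decoder's randomness. This information is independent of $j_\ell$ and determines $Y$.

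While $\ell$ is open, pass $k$ returns $B$ independent normal variables from that section. Those of the wrong terms are standard. That of the term sent has mean $\mu_{k\ell}$ and variance $1/(1+y)$, where $y=P_{d\ell}/\sigma^2$. The mean is determined before the pass.

Replace this variance by $1$. The relative entropy per pass is $\frac12[\log(1+y)-y/(1+y)]\le y^2/4$. The total is at most $\eta^2$, and it bounds the squared Hellinger distance.

Under the new law, the pass is simulated by observing $S$ for a further time $\mu_{k\ell}^2/2$ and dividing the increment by $\mu_{k\ell}$. Fresh noise is used if $\mu_{k\ell}=0$. This defines the test. By Bessel's inequality it stops by
$$T_\ell=\frac12\sum_d\frac{P_{d\ell}\|U_{d\ell}\|^2}{(\sigma^2+P_{d\ell})^2},$$
whose mean is at most $\bar T_\ell$. ∎

**Lemma 7:** Every such decoder satisfies
$$\frac1L\sum_\ell E\theta_\ell\le\frac{\mathcal C}R\log B+N.\tag{8}$$
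Suppose further that $D=1$, and that $\mathcal L$ is a set of sections with $nP_\ell s^*/2\ge u$, for given $s^*,u>0$. Then
$$\frac1L\sum_{\ell\in\mathcal L}E[\theta_\ell\wedge u]\le\frac{\log B}{2R}\int_0^P\Big(\frac1{\sigma^2+x}\wedge s^*\Big)dx+2\sqrt{uN}+N+\frac{snr\sqrt{6n}}{2L}.\tag{9}$$

*Proof:* Condition on all labels, all wrong columns and the decoder's randomness. Let the history include $Y$, the passes, and the column sent in each section that has closed. At the end close the remaining sections one at a time.

Consider block $d$. Put $s=1/(\sigma^2+\sum_{\ell\text{ open}}P_{d\ell})$. Let $z$ be $Y_d$ minus the terms sent in closed sections, projected onto the orthogonal complement of the earlier $v_k$. Put $\xi=sz$.

Given the history, the projections of the noise and of the open terms sent are distributed as independent normal vectors conditioned to have sum $z$. This holds by induction, because each action is determined by the history and reveals a linear function of these vectors. Normal conditioning then gives two facts.

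A pass replaces $\xi$ by $\xi-(v_k^T\xi)v_k$. For open $\ell$, the variable $\mu_{k\ell}$ has conditional mean $\sqrt{P_{d\ell}}\,v_k^T\xi$ and conditional variance at most $P_{d\ell}/\sigma^2$.

Closing a section raises $s$ to some $s'$ and adds to $\xi$ an independent vector $\sqrt{s'-s}\,g$. Here $g$ is standard normal on the orthogonal complement, of dimension at most $n_d$. The initial $\xi$ is such an increment from $s=0$ and $\xi=0$.

Let $A$ be the sum of $(v_k^T\xi)^2$ over the passes so far in this block. Then $M=A+\|\xi\|^2$ is unchanged by passes, and $M-n_ds$ is a supermartingale starting at zero. Let $A_{d\ell}$ and $s_{d\ell}$ be the values of $A$ and $s$ just before $\ell$ closes. Optional stopping gives $EA_{d\ell}\le n_dEs_{d\ell}$. Whatever the order of closing, comparison with an integral gives
$$\sum_\ell P_{d\ell}\,(s_{d\ell}\wedge s^*)\le\int_0^P\Big(\frac1{\sigma^2+x}\wedge s^*\Big)dx,\tag{10}$$
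and for $s^*=\infty$ the right side is $2\mathcal C$.

Let $N_\ell$ be half the sum of squared deviations of the $\mu_{k\ell}$ from their conditional means, while $\ell$ is open. Then $\sum_\ell EN_\ell\le LN$ and
$$E\theta_\ell=\tfrac12\sum_dP_{d\ell}\,EA_{d\ell}+EN_\ell .$$
Summing over $\ell$ proves (8).

For (9), drop $d$. The martingale part of $M-ns$ has variance at most
$$E\sum\big[4(s'-s)\|\xi\|^2+2n(s'-s)^2\big]\le6n/\sigma^4,$$
since $M\ge\|\xi\|^2$ is a submartingale with final mean at most $n/\sigma^2$. So $E(A_\ell-ns_\ell)_+\le\sqrt{6n}/\sigma^2$. The triangle inequality gives $\sqrt{\theta_\ell}\le\sqrt{P_\ell A_\ell/2}+\sqrt{N_\ell}$. Hence for $\ell\in\mathcal L$,
$$\theta_\ell\wedge u\le\frac{nP_\ell}2(s_\ell\wedge s^*)+\frac{P_\ell}2(A_\ell-ns_\ell)_++2\sqrt{uN_\ell}+N_\ell .$$
Sum over $\mathcal L$, take expectations, and apply (10) and Jensen's inequality. ∎

Hellinger distance $\eta$ changes the probability $x$ of an event by at most $\eta$, and it raises it to at most $2x+2\eta^2$. So Lemmas 5 and 6, averaged over the sections, give the following. By (8), for $u=b+\log(b/4)$,
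$$\frac{\mathcal C}R\log B+N\ge(p-3\eta)\,u-c.\tag{11}$$
For matched $u$ and $\lambda$,
$$\frac1L\sum_\ell E[\theta_\ell\wedge u]\ge(p-2\eta)\,u-2\lambda(f+\eta^2)-c\sqrt u.\tag{12}$$
Along a regular sequence, $\eta^2=O(1/L)$ and $N\le\gamma\,snr/2$.

## V. Rates

Throughout, $P$, $\sigma^2$ and $\gamma$ are fixed.

**Theorem 8:** (i) Suppose $L\ge(\log B)^2$ and $LP_{d\ell}\le K$ for a fixed $K$. Any selection decoder with at most $\gamma L$ passes and $p\ge1/2$ satisfies, as $B\to\infty$,
$$pR\le\mathcal C\Big(1-\frac{\log\log B-O(1)}{\log B}\Big).$$
(ii) Both $\sup_{\delta\le1/2}(1-\delta)R^*(B,\delta)$ and $\sup_{\delta\le1/2}(1-2\delta)R^*(B,\delta)$ equal
$$\mathcal C\Big(1-\frac{\log\log B+O(1)}{\log B}\Big).$$

*Proof:* Under the conditions of (i), $N$ and $\eta\log B$ are bounded. So (11) gives
$$(\mathcal C/R)\log B\ge p\,(\log B+\log\log B-O(1)),$$
which proves (i). It also gives the upper bound in (ii), with no dependence on $K$, because there $\eta\to0$.

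For the lower bound, take $\lambda=\log B$ and $T=\tau\log B$ with a fixed $1<\tau<snr/(2\mathcal C)$. By (2), $\delta\le2/\log B$ for large $B$. Set
$$R=\frac{\mathcal C\log B}{\log B+\log\log B+c_*},$$
and use the coupled design with $w\ge snr\log B/(2R)$ and $I/D\ge1-1/\log B$. Then $T_0/w\le1$.

We check (6), writing $\bar h(x)$ for its left side. By the choice of $\tau$, there is a fixed $x_0>0$ with $h(x_0)>T+1$ for large $B$. This covers $x\le x_0$.

For $x\ge x_0$, integration gives
$$\bar h(1)\ge\frac ID\,\frac{\log B}R\,(\mathcal C-\delta\,snr)\ge\log B+\log\log B+c_*-O(1).$$
On $[0,1]$ we have $h'\le-2c_1\log B$ for a fixed $c_1>0$, so $\bar h(x)\ge\bar h(1)+c_1(1-x)\log B$. By Lemma 2 the right side of (6) is at most
$$\log B+\log\log B+4+\sqrt{c\,(1-x)(\log B)/x_0}.$$
The function $c_1z-\sqrt{cz/x_0}$ is bounded below on $z\ge0$. So (6) holds once the constant $c_*$ is large enough.

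Lemmas 1(i), 2 and 3 now give $R^*(B,2/\log B)\ge R$, which proves (ii). ∎

**Theorem 9:** For each $\alpha>0$, $\lim_{B\to\infty}R^*(B,B^{-\alpha})=R_\alpha$. If only codes with $D=1$ are allowed, the limit is
$$\frac12\int_0^{snr}\frac{dx}{\max\{\phi_\alpha(1+x),\ \psi_\alpha\}}.\tag{13}$$

*Proof of the upper bounds:* Let $L\to\infty$ and then $B\to\infty$. Use (12) with $u=\phi_\alpha b$, $\lambda=e^{\alpha b}$ and $f\le1-p$. Its right side is at least $(\phi_\alpha-o(1))\log B$. By (8), $R\le\mathcal C/\phi_\alpha+o(1)$.

Next take $0<\alpha_1<\alpha_2<\alpha$, and consider a section with $\bar T_\ell<\psi_{\alpha_1}\log B$. By Markov's inequality, $T_\ell\le\psi_{\alpha_2}\log B$ with probability at least $1-\psi_{\alpha_1}/\psi_{\alpha_2}$. By (2), its test then fails to guess rightly with probability at least $B^{-\alpha_2-o(1)}$. The average failure probability of the tests is at most $2(1-p)+2\eta^2$. So these sections form a vanishing fraction.

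The average of $\bar T_\ell$ is at most $snr\log B/(2R)$. Hence $R\le snr/(2\psi_{\alpha_1})+o(1)$.

For $D=1$, apply (9) to the remaining sections, with $s^*=\phi_\alpha/(\sigma^2\psi_{\alpha_1})$. The omitted sections contribute $o(\log B)$ to (12), so
$$\phi_\alpha R\le\frac12\int_0^P\Big(\frac1{\sigma^2+x}\wedge s^*\Big)dx+o(1).$$
Letting $\alpha_1\uparrow\alpha$ gives both upper bounds.

*Proof of the lower bounds:* Take $\alpha'>\alpha$, and put $\lambda=e^{\alpha'b}$, $u=\phi_{\alpha'}b$ and $T=\psi_{\alpha'}\log B$. Then $\delta=B^{-\alpha'+o(1)}$. For any fixed $\omega>0$ and large $B$, we have $\delta\le\omega$ and, by Chebyshev's inequality, $H((1+\omega)u)\le\omega$.

Use the coupled design at a rate $R<R_{\alpha'}$. Suppose the positions before $i$ are open with probability at most $\omega$. By (5), the next clock at position $i$ is at least
$$\frac1w\sum_{l=1}^w\frac{T_0}{1+snr\,(3\omega+l/w)} .$$
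Divided by $\log B$, this tends to $\mathcal C/R>\phi_{\alpha'}$ as $\omega\to0$, $w\to\infty$ and $I/w\to\infty$. Fix these three parameters, independently of $B$, so that it exceeds $(1+\omega)u$ and so that $T_0/(1+3\omega\,snr)\ge T$. By induction, after $I$ steps all open probabilities are at most $\omega$. On step $I+1$ every clock has reached $T$.

For $D=1$, use $I$ groups of sections. Give each section of group $i$ the power determined by
$$\frac{nP_\ell}{2\sigma^2}=(1+\omega)(1+3\omega\,snr)\max\Big\{\phi_{\alpha'}\Big(1+snr\,\frac{I-i+1}I\Big),\ \psi_{\alpha'}\Big\}\log B,$$
and give the group as many sections as total power $P/I$ allows. By (4), the clock of group $i$ is at least $(1+\omega)u$ once the earlier groups are open with probability at most $\omega$. Again every clock has reached $T$ on step $I+1$. As $\omega\to0$ and $I\to\infty$, the limiting rate tends to (13) with $\alpha'$ in place of $\alpha$.

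In both cases apply Lemmas 1(i) and 2, and let $\alpha'\downarrow\alpha$. ∎

The last result lets $B$ grow with $L$. Call a sequence *faultless* if, with probability tending to one, the decoder selects all the terms sent and no others.

**Theorem 10:** Let $\log L/\log B\to\alpha\in(0,\infty)$. Faultless regular sequences exist at every rate below $R_\alpha$, and none exists at a rate above $\mathcal C/\phi_\alpha$. The two rates agree when $snr\ge10$. For $B=L$ the second is $(4-2\sqrt3)\,\mathcal C$.

*Proof:* Halt a faultless decoder at its first wrong selection. This is permitted, because Section IV allows it to be told the labels of closed sections. Then $p\to1$ and $f\le1/L$. For $\alpha_1<\alpha$, take $\lambda=e^{\alpha_1b}=o(L)$ in (12). With (8) this gives $R\le\mathcal C/\phi_{\alpha_1}+o(1)$. Let $\alpha_1\uparrow\alpha$.

For $R<R_\alpha$, choose $\alpha'>\alpha$ with $R<R_{\alpha'}$ and use the coupled design of Theorem 9. Its numbers of blocks and steps do not depend on $B$, so Lemma 1(ii) applies. On that event, a wrong selection on step $k$ implies one of two things about the ideal scores.

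If it was made by the threshold, some wrong label has odds at least $\lambda/e$. This has probability at most $e/\lambda$.

If it was made at the deadline, then $\pi_J\le e/(1+e)$ at a time $t\ge T$. Since $E[1-\pi_J]=E[1-\sum_j\pi_j^2]\le2\,\mathrm{err}(t)$, this has probability at most $2(1+e)\,\mathrm{err}(T)$.

Both bounds are $B^{-\alpha'+o(1)}=o(1/L)$. A union bound over the sections and the $I+1$ steps completes the proof. ∎
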